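# A Square-Root Law for the Asymptotic Trade-Off between Tries and Iterations in Multiple-Try Independent Metropolis-Hastings

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiple-try independent Metropolis-Hastings algorithm draws $I$ particles in each of $J$ iterations. We ask how many iterations $I$ particles are worth. Let $\varepsilon(I,J)$ be the total variation error of the output, and assume that the importance weights are positive and nonconstant. We obtain three results. (i) For fixed $I$ and $J\uparrow\infty$, the exponent $-\log\varepsilon(I,J)$ is asymptotic to the minimum of $-\sum_i\log\varepsilon(1,n_i)$ subject to $\sqrt{n_1}+\dots+\sqrt{n_I}\ge\sqrt{IJ}$, up to an $O(\log J)$ term that can be dropped if the weights have moments of all orders. (ii) For unbounded weights with moments of all orders, this law also holds when $I$ grows with $J$, as long as the error is subgeometric in $J$. (iii) If $-\log\varepsilon(1,n)$ is regularly varying with index $\kappa\in(0,1]$, then as the tolerance tends to 0, a fixed number $I$ of particles divides the required number of iterations by $I^{\min\{1,1/\kappa-1\}}$. Within this class, linear speed-up therefore ends at the rate $\exp(-\sqrt n)$. The results also apply to the state of multiple-try PMMH with an independent proposal, likelihood estimate included.

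**Keywords:** multiple-try method; independent Metropolis-Hastings; particle marginal Metropolis-Hastings; subgeometric convergence; parallel computation

## 1 Introduction

A Markov chain Monte Carlo algorithm is sequential, but the proposals within one iteration can be evaluated in parallel. Kamihigashi and Watanabe (2016) use this to extend the independent Metropolis-Hastings algorithm (iMH) and its particle marginal version (iPMMH). Their algorithms, MTiMH and MTiPMMH, draw $I$ parameter particles, resample one, and accept it according to a ratio of average weights. MTiMH also appears in Martino et al. (2016), and is a case of the particle independent sampler of Andrieu et al. (2010).

Kamihigashi and Watanabe prove convergence as the number $J$ of iterations grows. They also show that acceptance probabilities tend to 1, and autocorrelations of bounded parameters to 0, as $I$ grows. They regard $I$ as a second direction from which to approach the posterior. This raises the question of the rate of exchange between the two directions. Suppose that we know how fast the single-try chain converges for a given target and proposal. Can we tell how fast the chain with $I$ tries converges?

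Exact convergence rates are known for bounded weights. See Liu (1996), Mengersen and Tweedie (1996), and Wang (2022) for iMH, and Yang and Liu (2023) and Bertholom et al. (2026) for other multiple-try independent samplers. Shin et al. (2026) and Kurennoy et al. (2026) show that $N$ iterations with one try are at least as accurate as one iteration with $N$ tries. Sherlock et al. (2017) limit what averaging can gain in asymptotic variance.

For unbounded weights, the closest work is Deligiannidis et al. (2024). Under moment conditions, they obtain upper bounds for MTiMH that are polynomial in $I$ and $J$, and they note that the true decay may lie between polynomial and geometric. Andrieu et al. (2022) derive subgeometric upper bounds from weak Poincaré inequalities, including bounds for averaged estimators. Upper bounds alone cannot identify a speed-up, which requires matching estimates for two chains on the same problem.

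In this paper we supply such estimates. Let $L(I,J)$ be minus the logarithm of the total variation error. Our main result is the square-root law

$$L(I,J)\sim\min\Big\{\sum_{i=1}^I L(1,n_i):\ \sum_{i=1}^I\sqrt{n_i}\ge\sqrt{IJ}\Big\}\qquad\text{as }J\uparrow\infty.$$

For fixed $I$, it holds whenever the weights are positive, nonconstant, and have moments of all orders. Without the moment condition it holds up to an additional $O(\log J)$ term. For unbounded weights with all moments, $I$ may grow with $J$ as long as either side is $o(J)$. No regularity of the tail of the weights is assumed.

The law has a simple consequence. If the single-try error behaves like $\exp(-n^\kappa)$, then at high accuracy the speed-up from $I$ tries is $I$ for $0<\kappa\le1/2$, and $I^{1/\kappa-1}$ for $1/2<\kappa\le1$. For subexponential weights and fixed $I$, we show that the error itself, and not only its logarithm, is asymptotic to that of $IJ$ single-try iterations.

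To prove these results, we first reduce the error to one expectation involving the average weight, uniformly in $I$. We then split that expectation among the $I$ particles using the Cauchy-Schwarz inequality. The competition between one large summand and many moderate ones is classical in the theory of heavy tails (e.g., Foss et al., 2013). To our knowledge, the law above and the resulting speed-ups are new.

Section 2 sets up the algorithm. Section 3 states the results for static models, and Section 4 carries them over to state space models. Section 5 gives examples, and Section 6 discusses the scope of the results. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 The MTiMH Algorithm

Let the target $\pi$ and the proposal $q$ be probability measures on a standard Borel space. We assume the following throughout.

**Assumption 2.1.** The weight $w=d\pi/dq$ exists and takes values in $(0,\infty)$, and $\pi\neq q$.

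**Algorithm 1: MTiMH.** For $j=1,\dots,J$:

1. Draw $\theta^1,\dots,\theta^I$ independently from $q$, and set $w^*=I^{-1}\sum_i w(\theta^i)$.
2. Set $\theta^*=\theta^i$ with probability proportional to $w(\theta^i)$.
3. If $j=1$, set $(\theta_1,w_1)=(\theta^*,w^*)$. Otherwise set $(\theta_j,w_j)=(\theta^*,w^*)$ with probability $1\wedge(w^*/w_{j-1})$, and $(\theta_j,w_j)=(\theta_{j-1},w_{j-1})$ with the remaining probability.

Multiplying $w$ by a constant does not affect the algorithm, so the normalization is only for the analysis. Let $W,W_1,W_2,\dots$ be independent copies of $w(\theta)$ with $\theta\sim q$, so that $EW=1$. We write

$$\bar w=\operatorname{ess\,sup}W,\qquad S=\sum_{i=1}^I W_i,\qquad M=S/I,\qquad N=IJ.$$

Let $\varepsilon(I,J)$ be the total variation distance between the law of $\theta_J$ and $\pi$. Let $\bar\varepsilon(I,J)\ge\varepsilon(I,J)$ be the distance between the law of $(\theta_J,w_J)$ and its stationary law. Define

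$$L(I,J)=-\log\varepsilon(I,J),\qquad\gamma(n)=L(1,n),\qquad\gamma(0)=0.$$

We write $a\sim b$ if $a/b\to1$.

### 2.2 The Distribution after $J$ Iterations

MTiMH is an iMH algorithm whose state consists of the $I$ particles and the resampled index, and whose weight is $M$ (Kamihigashi and Watanabe, 2016, Section 3). Denote its stationary law by $\tilde\pi$, with expectation $\tilde E$. Under $\tilde\pi$, the selected particle has law $\pi$, and the other $I-1$ particles are independent draws from $q$. In particular, $\tilde E\phi(M)=E[M\phi(M)]$.

The rejection probability at average weight $v$ is

$$\lambda(v)=E(1-M/v)_+\ge(1-1/v)_+.$$

The next formula is essentially due to Smith and Tierney (1996); see also Shin et al. (2026).

**Proposition 2.1.** *After $J$ iterations, the extended state has density $H_J(M)$ with respect to $\tilde\pi$, where*

$$H_J(x)=\int_x^\infty J\lambda(v)^{J-1}v^{-2}\,dv.\tag{1}$$

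*Proof.* For $J=1$ the density is $1/M$. By reversibility, one iteration maps a density $f$ to $\lambda(x)f(x)+E[(1\wedge(M/x))f(M)]$. It thus maps $1\{x\le v\}$ to the function equal to $P(M\le v)$ for $x\le v$, and to $E[M;M\le v]/x$ for $x>v$. For almost every $v$,

$$E[M;M\le v]=v^2\lambda'(v),\qquad P(M\le v)=\lambda(v)+v\lambda'(v).\tag{2}$$

Since $\lambda(0+)=0$, the image of $H_J$ is

$$\int_x^\infty(\lambda+v\lambda')J\lambda^{J-1}v^{-2}dv+\frac{\lambda(x)^J}{x}.$$

Integration by parts shows that this is $H_{J+1}(x)$. □

## 3 The Square-Root Law for MTiMH

We start with a two-sided estimate that is uniform in $I$. Define

$$B(I,J)=E\big[M(1-1/M)_+^J\big].$$

**Theorem 3.1.** *Suppose that $\bar w=\infty$. For each $\eta\in(0,1)$ there is $\rho<1$, depending only on $\eta$ and the law of $W$, such that for all $I$ and $J$,*

$$(1-\eta)B(I,J)-2\rho^J\le\varepsilon(I,J)\le\bar\varepsilon(I,J)\le(1+\eta)B(I,J)+\rho^J.$$

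*In particular, $\varepsilon(I,J)\sim B(I,J)$ as $J\uparrow\infty$ for each fixed $I$.*

*Proof.* Given in Appendix A. □

We now express the error through the single-try curve $\gamma$ alone. Define

$$\Gamma(I,J)=\min\Big\{\sum_{i=1}^I\gamma(n_i):\ n_i\in\{0,1,2,\dots\},\ \sum_{i=1}^I\sqrt{n_i}\ge\sqrt{IJ}\Big\}.$$

**Theorem 3.2.** *For fixed $I$, as $J\uparrow\infty$,*

$$L(I,J)=(1+o(1))\,\Gamma(I,J)+O(\log J).$$

*If $W$ has finite moments of all orders, then $L(I,J)\sim\Gamma(I,J)$.*

**Theorem 3.3.** *Suppose that $\bar w=\infty$ and that $W$ has finite moments of all orders. Let $J\uparrow\infty$, with $I$ depending on $J$ in any way. Then $L(I,J)=o(J)$ if and only if $\Gamma(I,J)=o(J)$, and in that case $L(I,J)\sim\Gamma(I,J)$. This is the case whenever $I=o(J)$.*

*Proof.* Both theorems are proved in Appendix B. □

The square roots have a geometric explanation. Let $X_i=\sqrt{W_i}Z_i$, where the $Z_i$ are independent standard normal vectors in the plane. Given the weights, $|X_1+\dots+X_I|^2/2$ is exponential with mean $S$. Hence

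$$I\,E\big[Me^{-J/M}\big]=E\big(|X_1+\dots+X_I|^2/2-N\big)_+.$$

The left-hand side approximates $I\,B(I,J)$ on the logarithmic scale. The error thus measures how rarely an $I$-step planar random walk travels a distance $\sqrt{2N}$, and the cheapest way to do so is along a straight line.

Let $J_\delta(I)$ be the smallest $J$ from which on $\varepsilon(I,\cdot)\le\delta$. Recall that $\gamma$ is regularly varying with index $\kappa$ if $\gamma(\lceil xn\rceil)/\gamma(n)\to x^\kappa$ for all $x>0$.

**Corollary 3.1.** *If $\gamma$ is regularly varying with index $\kappa\in(0,1]$, then for each fixed $I$,*

$$\lim_{\delta\downarrow0}\frac{J_\delta(1)}{J_\delta(I)}=I^{\min\{1,\,1/\kappa-1\}}.$$

The next result describes the two sides of the threshold $\kappa=1/2$ without regular variation, and lets $I$ grow.

**Corollary 3.2.** *In (a) and (b), suppose that $\gamma(n)\sim f(\sqrt n)$, where $f$ is increasing and $f(0)=0$.*

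*(a) If $f$ is concave, then $L(I,J)\sim\gamma(IJ)$ whenever $J\uparrow\infty$ and $\gamma(IJ)=o(J)$.*

*(b) If $f$ is convex and $\bar w=\infty$, then $L(I,J)\sim I\gamma(\lceil J/I\rceil)$ whenever $I=o(J)$.*

*(c) If $W$ has finite moments of all orders and $L(2,J)\sim\gamma(2J)$, then $\gamma(n)\le n^{1/2+o(1)}$.*

*Proof.* Both corollaries are proved in Appendix C. □

In case (a), a budget of $N$ draws can be spent in any number $J\gg\gamma(N)$ of sequential iterations with no first-order loss in the exponent.

Logarithmic equivalence says little when the error decays slowly. For such problems we have a sharper result. The weight $W$ is *subexponential* if $P(W_1+W_2>x)\sim2P(W>x)$ as $x\uparrow\infty$. Examples include regularly varying tails, lognormal laws, and Weibull laws with shape below 1.

**Theorem 3.4.** *If $W$ is subexponential, then $\varepsilon(I,J)\sim\varepsilon(1,IJ)$ as $J\uparrow\infty$ for each fixed $I$.*

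The square-root law also governs how close the stationary output is to being i.i.d. Let $d(I,J)$ be the total variation distance between the stationary law of $(\theta_j,\theta_{j+J})$ and $\pi\otimes\pi$.

**Theorem 3.5.** *Suppose that $\bar w=\infty$ and that $\pi$ has no atoms. Then $-\log d(I,J)\sim L(I,J)$ whenever $J\uparrow\infty$ and $L(I,J)=o(J)$.*

*Proof.* Theorems 3.4 and 3.5 are proved in Appendix D. □

## 4 The Square-Root Law for MTiPMMH

Consider a state space model with prior $p(\theta)$ and data $y_{1:T}$. In MTiPMMH, a try consists of a draw $\theta\sim q$ and a run of a particle filter with $K$ state particles. The filter returns a likelihood estimate $\hat Z$ and a trajectory $\xi$. The normalized weight of the try is

$$W=\frac{p(\theta)\hat Z}{q(\theta)\,p(y_{1:T})}.$$

We assume that $W$ is positive and nonconstant, and that $q$ and the filter's proposals cover the posterior. Then $EW=1$, and under the law of a try reweighted by $W$, the pair $(\theta,\xi)$ follows the posterior (Andrieu et al., 2010, Theorem 4). Thus MTiPMMH is MTiMH on the space of tries (Kamihigashi and Watanabe, 2016, Section 4).

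**Theorem 4.1.** *Fix any $K$. Theorems 3.1–3.4 and Corollaries 3.1–3.2 hold for MTiPMMH with $\varepsilon$ replaced by*

*(a) the error of $(\theta_J,\xi_J,w_J)$; or*

*(b) the error of $\theta_J$ or of $(\theta_J,\xi_J)$, provided that $\bar w=\infty$ and $\hat Z\le c(\theta)$ a.s. for some finite measurable function $c$.*

*In each case $\gamma$ is defined by the corresponding error of iPMMH with the same $K$.*

*Proof.* By Proposition 2.1, the error in (a) equals $\bar\varepsilon$, and it bounds those in (b). Theorem 3.1 covers $\bar\varepsilon$, as do the estimates for bounded weights in Appendix B.2.

The lower bound in Appendix A needs only an event $G$ that is determined by the reported output, has target probability close to 1, and bounds the weight of the selected try. For (b), take $G=\{p(\theta)c(\theta)/q(\theta)\le t\,p(y_{1:T})\}$ with $t$ large.

The remaining proofs use only these estimates and $\inf_{n\ge1}\gamma(n)>0$. The latter holds because $\gamma(n)\to\infty$ and no output law is singular to its target. □

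The bound on $\hat Z$ holds for the bootstrap filter whenever each $p(y_t|x_t,\theta)$ is bounded in $x_t$ by a measurable function of $\theta$. Some condition is needed in (b). If $q$ is the posterior of $\theta$ and the relative error of $\hat Z$ is independent of $\theta$, then $\theta_J$ is exact for all $I$ and $J$.

## 5 Examples

### 5.1 A Gamma Target

Let $q$ be the standard exponential law, and let $\pi$ have density $\theta^be^{-\theta}/c_b$ on $(0,\infty)$, where $b>0$. Then $w(\theta)=\theta^b/c_b$. By Lemma B.1 below and Laplace's method,

$$\gamma(n)\sim-\log\int_0^\infty\theta^b\exp(-\theta-nc_b\theta^{-b})\,d\theta\sim(1+1/b)(bc_bn)^{1/(1+b)}.$$

Hence $\kappa=1/(1+b)$, and the limiting speed-up is exactly $I^{\min\{1,b\}}$. With $b=1/2$, one hundred threads reduce the number of iterations by a factor of ten. With $b\ge1$ they reduce it by a factor of one hundred, and Corollary 3.2(a) gives $L(I,J)\sim\gamma(IJ)$ for all $I=o(J^b)$.

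### 5.2 Lognormal and Bounded Weights

Let $\pi=N(0,1)$. If $q=N(\mu,1)$ with $\mu\ne0$, then $W$ is lognormal, so $\varepsilon(I,J)\sim\varepsilon(1,IJ)$ for fixed $I$. If $q=N(0,\sigma^2)$ with $\sigma>1$, then $W$ is bounded, and the limiting speed-up is 1.

In the stochastic volatility model of Kamihigashi and Watanabe (2016), the observation density is at most $(2\pi e)^{-1/2}/|y_t|$. With the prior as proposal, a bootstrap filter, and nonzero observations, $W$ is therefore bounded. The geometric rate of the full chain is then the same for every fixed $I$. This is compatible with their experiments, which measure acceptance rates and autocorrelation times.

## 6 Discussion

We have shown that, under the stated conditions, the error exponent of the multiple-try chain is determined by that of the single-try chain. The minimization in $\Gamma$ describes how the chain gets stuck. If one exceptionally heavy particle is responsible, the other particles dilute it, and $I$ tries are worth $I$ iterations. If all $I$ particles are heavy together, the speed-up is smaller. For regularly varying exponents, the change occurs at $\exp(-\sqrt n)$.

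Apart from Theorem 3.1, our results are asymptotic in $J$. We do not treat the regime in which $I$ grows so fast that the error becomes geometric in $J$. When some moment of $W$ is infinite, the $O(\log J)$ term in Theorem 3.2 can be as large as the main term. For such weights our sharp statements are Theorem 3.1, Corollary 3.2(a), and Theorem 3.4.

## Appendix A Proof of Theorem 3.1

Fix $A\ge2$ so large that $\tau:=2E(W-A/2)_+<1$, and let $\rho=E(1-W/A)_+<1$. Note that $\tau\to0$ as $A\uparrow\infty$. Since $E\phi(M)\le E\phi(W)$ for convex $\phi$, we have for all $I$

$$E[M;M>A]\le\tau,\qquad 1-1/A\le\lambda(A)\le\rho.\tag{3}$$

Define

$$\Psi(v)=(H_J(A)-H_J(v))_+,\qquad R(v)=(H_J(v)-H_J(A))_+,\qquad D=\tilde E\Psi(M).$$

By (1) and (2), $\tilde ER(M)=\lambda(A)^J$. Since $\tilde EH_J(M)=1$, it follows that

$$H_J-1=D-\Psi+R-\lambda(A)^J.\tag{4}$$

*Step 1: comparing the errors with $D$.* From (4),

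$$\bar\varepsilon=\tilde E(H_J(M)-1)_+\le D+\rho^J.$$

Let $G$ be an event concerning the selected particle on which its weight is at most $t$; here we take $G=\{w\le t\}$. Let $S'=W_2+\dots+W_I$. As $\Psi$ is nondecreasing and vanishes on $(0,A]$,

$$\tilde E[\Psi(M);G]\le E\,\Psi\Big(\frac{t+S'}{I}\Big)\le\frac{E\Psi(M)}{P(W\ge t)}\le\frac{D}{A\,P(W\ge t)}.$$

The denominator is positive because $\bar w=\infty$. Integrating (4) over $G$ gives

$$\varepsilon\ge\Big(\pi(G)-\frac1{A\,P(W\ge t)}\Big)D-\rho^J.\tag{5}$$

*Step 2: comparing $D$ with $B$.* Let $z(s)=E(sM-1)_+$. Then $\lambda(1/s)=1-s+z(s)$, and $z'(s)=E[M;M>1/s]\le\tau$ for almost every $s\le1/A$. Substituting $s=1/v$ in (1) yields

$$D=\int_0^{1/A}J(1-s+z)^{J-1}z'\,ds\ \ge\ D_0:=\int_0^{1/A}J(1-s)^{J-1}z'\,ds.$$

By Fubini's theorem,

$$D_0=E\big[M\{(1-1/M)^J-(1-1/A)^J\};M>A\big],$$

so $B-\rho^J\le D_0\le B$.

Let $\zeta=\sqrt\tau$ and $s_1=\sup\{s\le1/A:Jz(s)\le\zeta\}$. On $[0,s_1]$ we have $1-s+z\le(1-s)(1+2\zeta/J)$. This interval therefore contributes at most $e^{2\zeta}D_0$ to $D$.

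If $s_1<1/A$, we use $z'\le\frac{\tau}{1-\tau}(1-z')$ on the remaining interval. Its contribution is then at most

$$\frac{\tau}{1-\tau}(1-s_1+z(s_1))^J\le\frac{\tau e^{2\zeta}}{1-\tau}(1-s_1)^J.$$

In this case we also have $D_0\ge J(1-s_1)^{J-1}z(s_1)=\zeta(1-s_1)^{J-1}$. Consequently

$$B-\rho^J\le D\le e^{2\zeta}\Big(1+\frac{\zeta}{1-\tau}\Big)B.\tag{6}$$

Choosing first $t$ and then $A$ large in (5) and (6) gives the stated inequalities.

Finally, $B(I,J)\ge P(W\ge v)^I(1-1/v)^J$ for every $v>1$. So $B(I,J)=e^{-o(J)}$ for fixed $I$, and the last assertion follows. □

## Appendix B Proofs of Theorems 3.2 and 3.3

### B.1 Preliminary Lemmas

In this subsection $\bar w=\infty$, and limits are taken as $J\uparrow\infty$ with $I$ depending arbitrarily on $J$. Define

$$g(x)=-\log E[We^{-x/W}],\qquad g_0(x)=-\log E[e^{-x/W}],\qquad\ell=-\log E[Me^{-J/M}].$$

The function $g$ is concave and increases from $g(0)=0$ to $\infty$. Since $\bar w=\infty$, we have $g(x)=o(x)$. Since $W$ and $e^{-x/W}$ are positively correlated, $g\le g_0$. By symmetry,

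$$e^{-\ell}=E[W_1e^{-N/S}].\tag{7}$$

Call $x\in[0,\infty)^I$ *feasible* if $\sum_i\sqrt{x_i}\ge\sqrt N$. For a nonnegative function $F$, let $\Gamma_F$ be the infimum of $\sum_iF(x_i)$ over feasible $x$. Feasibility implies $\sum_ix_i\ge J$. As $g$ is subadditive,

$$g(J)\le\Gamma_g\le g(N).$$

**Lemma B.1.** *We have $L=o(J)$ if and only if $\ell=o(J)$, and then $L\sim\ell$. In particular, $\gamma(n)\sim g(n)$.*

*Proof.* By (3), $e^{-\ell}\le e^{-J/A}+\tau$ for every large $A$, so $\ell\to\infty$. Clearly $B\le e^{-\ell}$.

Fix $\eta\in(0,1/2)$. If $M\ge1+1/\eta$, then $1-1/M\ge e^{-(1+\eta)/M}$. Jensen's inequality under $\tilde\pi$ therefore gives

$$B\ge e^{-(1+\eta)\ell}-e^{-\eta J/(1+\eta)}.\tag{8}$$

By Theorem 3.1, for some $\rho<1$ depending on $\eta$,

$$\tfrac12e^{-(1+\eta)\ell}-3\rho^J\le\varepsilon\le2e^{-\ell}+\rho^J.$$

As $\eta$ is arbitrary, the first assertion follows. For $I=1$ we have $\ell=g(J)=o(J)$, which gives the second. □

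**Lemma B.2.** *Let $a,c>0$. Suppose that $F_1(x)\ge c(x\wedge1)$ for all $x$ and that $F_2(0)=0$. Suppose also that $F_1(x)\ge(1-o(1))g(x)$ and $F_2(x)\le(a+o(1))g(x)$ as $x\uparrow\infty$. If $\Gamma_{F_1}=o(J)$, then $\Gamma_{F_2}\le(a+o(1))\Gamma_{F_1}$.*

*Proof.* Fix $\eta\in(0,1)$. Choose $x_0\ge1$ beyond which $F_1\ge(1-\eta)g$ and $F_2\le(a+\eta)g$. Take a feasible $x$ with $\sum_iF_1(x_i)\le(1+\eta)\Gamma_{F_1}$.

Since $F_1(y)\ge cy/x_0$ for $y\le x_0$, the coordinates with $x_i\le x_0$ have sum $o(J)$. By the Cauchy-Schwarz inequality, their square roots have sum $o(\sqrt N)$. Set these coordinates to 0 and multiply the others by $1+\eta$. The new vector is feasible for large $J$. By concavity, $g((1+\eta)y)\le(1+\eta)g(y)$, so

$$\Gamma_{F_2}\le\frac{(a+\eta)(1+\eta)^2}{1-\eta}\,\Gamma_{F_1}.\qquad\square$$

Note that $\Gamma=\Gamma_F$ for $F(x)=\gamma(\lceil x\rceil)$. This $F$ is bounded away from 0 for $x>0$, and $F\sim g$ by Lemma B.1. Applying Lemma B.2 in both directions, we obtain:

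$$\Gamma=o(J)\iff\Gamma_g=o(J),\quad\text{and in that case }\Gamma\sim\Gamma_g.\tag{9}$$

**Lemma B.3.** *If $\ell=o(J)$, then $\ell\ge(1-o(1))\Gamma_g$.*

*Proof.* Define the nonnegative, nondecreasing function

$$\psi(u)=\sup_{x\ge0}\{g(x)-x/u\}.$$

For every $x\ge0$ we have $\pi(w\ge u)e^{-x/u}\le e^{-g(x)}$. Hence $\pi(w\ge u)\le e^{-\psi(u)}$, and so $\pi(\psi(w)\ge y)\le e^{-y}$ for all $y\ge0$. Thus for $\eta\in(0,1/2)$ and $A>0$,

$$E\big[We^{(1-\eta)\psi(W)}\big]\le\frac1\eta,\qquad E\big[e^{(1-\eta)\psi(W)};W>A\big]\le\frac1{\eta A}.\tag{10}$$

Take $A=I/(\eta^2\Gamma_g)$ and $C=2+\eta^{-2}$. Write $S=S^++S^-$, where $S^+$ collects the weights above $A$. If $S^-\le CI$ and $S^+<(1-\eta)S$, then $S<CI/\eta$. Therefore

$$e^{-N/S}\le1\{S^->CI\}+e^{-\eta J/C}+e^{-(1-\eta)N/S^+}1\{S^+>0\}.\tag{11}$$

We multiply (11) by $W_1$ and take expectations.

For the first term, $e^y\le1+2y$ on $[0,1]$ gives

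$$E[W_1e^{S^-/A}]\le e(1+2/A)^{I-1}\le e^{1+2I/A}.$$

By Markov's inequality, $E[W_1;S^->CI]\le e^{1-(C-2)I/A}=e^{1-\Gamma_g}$.

For the last term, set $x_i=N(W_i/S^+)^2$ if $W_i>A$, and $x_i=0$ otherwise. This vector is feasible, and $\sum_ix_i/W_i=N/S^+$. By the definition of $\psi$,

$$\Gamma_g\le\sum_ig(x_i)\le\frac N{S^+}+\sum_i\psi(W_i)1\{W_i>A\}.$$

By independence and (10), the last term contributes at most

$$e^{-(1-\eta)\Gamma_g}\,\frac1\eta\Big(1+\frac1{\eta A}\Big)^{I-1}\le\frac1\eta\,e^{-(1-2\eta)\Gamma_g}.$$

From (7) we conclude that

$$e^{-\ell}\le(e+1/\eta)\,e^{-(1-2\eta)\Gamma_g}+e^{-\eta J/C}.$$

If $\ell=o(J)$, the final term is negligible, and $(1-2\eta)\Gamma_g\le\ell+O(1)$. Since $\Gamma_g\to\infty$ and $\eta$ is arbitrary, the lemma follows. □

**Lemma B.4.** *(a) We always have $\ell\le g(N)$ and $\ell\le\Gamma_g+I\log(2eN)$.*

*(b) If $W$ has finite moments of all orders and $\Gamma_g=o(J)$, then $\ell\le(1+o(1))\Gamma_g$.*

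*Proof.* For feasible $x$, the Cauchy-Schwarz inequality gives $N/S\le\sum_ix_i/W_i$. By (7) and independence,

$$\ell\le g(x_1)+\sum_{i\ge2}g_0(x_i).\tag{12}$$

(a) Taking $x=(N,0,\dots,0)$ gives $\ell\le g(N)$. Next, splitting at $W=N$ shows that for any $y\ge0$,

$$e^{-g(y)}\le Ne^{-g_0(y)}+E[W;W>N]\le Ne^{-g_0(y)}+e^{1-g(N)}.$$

So either $g_0(y)\le g(y)+\log(2N)$ or $g(N)\le g(y)+\log(2e)$. Let $x$ attain $\Gamma_g$. If the first alternative holds at every $x_i$, use (12). Otherwise use $\ell\le g(N)$.

(b) For $p>1$, Hölder's inequality gives $e^{-g(y)}\le(EW^p)^{1/p}e^{-(1-1/p)g_0(y)}$. Since $p$ is arbitrary and $g\le g_0$, we have $g_0\sim g$. Now $\ell\le\Gamma_{g_0}$ by (12), and Lemma B.2 applies with $F_1=g$ and $F_2=g_0$. □

### B.2 Completing the Proofs

*Theorem 3.3.* If $L=o(J)$, then $\ell=o(J)$ by Lemma B.1, and $\Gamma=o(J)$ by Lemma B.3 and (9). If $\Gamma=o(J)$, then $\ell=o(J)$ by (9) and Lemma B.4(b). Lemmas B.1, B.3, and B.4(b) then give $L\sim\ell\sim\Gamma_g\sim\Gamma$. If $I=o(J)$, then $\Gamma_g\le Ig(J/I)=o(J)$.

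*Theorem 3.2 with $\bar w=\infty$.* For fixed $I$, both $\ell$ and $\Gamma_g$ are at most $g(IJ)=o(J)$. Hence $L\sim\ell$ and $\Gamma\sim\Gamma_g$. Lemmas B.3 and B.4(a) give the first assertion, and Theorem 3.3 gives the second.

*Theorem 3.2 with $\bar w<\infty$.* Let $c=-\log(1-1/\bar w)$. For $v\ge\bar w$ we have $\lambda(v)=1-1/v$. So $H_J(M)\ge H_J(\bar w)=1-e^{-cJ}$, which gives the known bound $\varepsilon\le\bar\varepsilon\le e^{-cJ}$.

For a lower bound, take $1<t<t'<\bar w$. The density of $\theta_J$ with respect to $\pi$ is $h(w(\theta))$, where $h(u)=EH_J((u+S')/I)$ is nonincreasing. Restricting to the event $W_2,\dots,W_I\ge t$ and using (1),

$$h(t)-h(t')\ge P(W\ge t)^{I-1}\,\frac{t'-t}{I\bar w^2}\,(1-1/t)^{J-1}.$$

One of $h(t)-1$ and $1-h(t')$ is at least half of this quantity. Both $\{w\le t\}$ and $\{w\ge t'\}$ have positive probability under $\pi$. Hence $L\le-J\log(1-1/t)+O(1)$. Letting $t\uparrow\bar w$ gives $L(I,J)\sim cJ$.

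In particular, $cn\le\gamma(n)\sim cn$. Feasible vectors have $\sum_in_i\ge J$, so

$$cJ\le\Gamma(I,J)\le I\gamma(\lceil J/I\rceil)\sim cJ.\qquad\square$$

## Appendix C Proofs of Corollaries 3.1 and 3.2

*Corollary 3.1.* If $\bar w<\infty$, then $\kappa=1$ and $L(I,J)\sim cJ$ for every $I$, so the limit is 1.

Otherwise $g\sim\gamma$ is regularly varying. By monotonicity, $g(xJ)/g(J)\to x^\kappa$ uniformly on $[0,I]$. Therefore

$$\frac{\Gamma_g}{g(J)}\to\min\Big\{\sum_ix_i^\kappa:\sum_i\sqrt{x_i}=\sqrt I\Big\}=\min\{I^\kappa,I^{1-\kappa}\}.$$

The minimum is attained at a vertex if $2\kappa\le1$, and at equal coordinates if $2\kappa\ge1$.

Since $g(J)/\log J\to\infty$, Theorem 3.2 and (9) give $L(I,J)\sim g(sJ)$ with $s=I^{\min\{1,1/\kappa-1\}}$. It follows that

$$g(sJ_\delta(I))\sim\log(1/\delta)\sim g(J_\delta(1)).$$

As $\kappa>0$, this forces $sJ_\delta(I)\sim J_\delta(1)$. □

*Corollary 3.2.* In (a) and (b), let $F(x)=f(\sqrt x)$.

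(a) Here $\gamma(n)=O(\sqrt n)$, so $\bar w=\infty$ and $F\sim g$. Since $f$ is subadditive, $\Gamma_F=F(N)$. By hypothesis $\Gamma_g\le g(N)=o(J)$, so Lemma B.2 gives $\Gamma_g\sim g(N)$. Lemmas B.3 and B.4(a) give $\ell\sim g(N)$, and Lemma B.1 completes the proof.

(b) By Jensen's inequality, $\Gamma_F=IF(J/I)$. Since $\Gamma_g\le Ig(J/I)=o(J)$, Lemma B.2 gives $\Gamma_g\sim Ig(J/I)$. By convexity of $f$, the function $g$ grows at least like a multiple of $\sqrt x$. As $\pi(w>x)\le e^{1-g(x)}$, all moments of $W$ are finite. Theorem 3.3 and (9) now apply.

(c) The hypothesis excludes $\bar w<\infty$, for which $L(2,J)\sim\gamma(J)\sim\gamma(2J)/2$. By Theorem 3.2,

$$\gamma(4n)\sim L(2,2n)\sim\Gamma(2,2n)\le2\gamma(n).$$

Thus $g(4n)\le(2+o(1))g(n)$. Iterating and using the monotonicity of $g$ gives the claim. □

## Appendix D Proofs of Theorems 3.4 and 3.5

*Theorem 3.4.* A subexponential $W$ is unbounded, and for fixed $I$ it satisfies

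$$P(S>x)\sim I\,P(W>x),\qquad P(W+I>x)\sim P(W>x)\qquad\text{as }x\uparrow\infty$$

(Foss et al., 2013, Chapter 3). Let $\chi(x)=x(1-I/x)_+^J$. This function is nondecreasing, and $B(I,J)=E\chi(S)/I$.

For any nonnegative $X$, we have $E\chi(X)=\int_0^\infty\chi'(x)P(X>x)\,dx$. The part of this integral over any bounded interval is exponentially small in $J$, whereas $-\log E\chi(W)=o(J)$. Hence

$$B(I,J)\sim E\chi(W)\sim E\chi(W+I).$$

For $u>0$,

$$(1-I/u)_+\le(1-1/u)_+^I\le e^{-I/u}\le1-\frac{I}{u+I}.$$

It follows that $E\chi(W)\le B(1,IJ)\le E\chi(W+I)$. Thus $B(I,J)\sim B(1,IJ)$, and Theorem 3.1 gives the result. □

*Theorem 3.5.* In stationarity, $J$ consecutive rejections have probability $\tilde E\lambda(M)^J\ge B$. On this event $\theta_j=\theta_{j+J}$, while the diagonal is null under $\pi\otimes\pi$. Hence $d\ge B$.

For the upper bound, run two extended chains with common proposals and common uniform variables. They meet as soon as the chain with the larger weight accepts (Roberts and Rosenthal, 2011; Deligiannidis et al., 2024, Section 3). Starting them independently from $\tilde\pi$ gives $d\le2\tilde E\lambda(M)^J$.

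By (3), $\lambda(v)\le\rho$ for $v\le A$, and $\lambda(v)\le e^{-(1-\tau)/v}$ for $v>A$. Jensen's inequality then gives

$$d\le2\rho^J+2e^{-(1-\tau)\ell}.$$

By Lemma B.1, $\ell=o(J)$ and $\ell\sim L$. The last display and (8), with $\tau$ and $\eta$ arbitrarily small, show that $-\log d\sim\ell$. □
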